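# Determining classes: how much of a characteristic imset is needed to identify a Bayesian network structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

The characteristic imset represents a Bayesian network (BN) structure over $n$ variables by a 0-1-vector with $2^n-n-1$ entries. The entries for pairs and triples are known to determine the rest. In this paper we ask how few entries identify the structure. First, we show that any acyclic directed graph can be turned into any other by adding, removing and reversing single arrows, keeping acyclicity, so that no entry changes more than once. This leads to an exact formula, in terms of the essential graph, for the least number of entries that distinguish a given structure from all others. The number is at most $\binom n2$, with equality just for decomposable models. We then reconstruct an unknown structure from at most $n^2-2$ adaptively chosen entries, and show that every deterministic procedure needs $(3/4-o(1))n^2$ entries in the worst case. The saving comes from the redundant entries: if only sets of cardinality at most $k$ may be inspected, $3\le k\le n$, the worst-case number is of order $n^3/k$. Finally, we discuss a special case of weakly dependent binary variables, in which each entry can be read from the data by one test.

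## 1 Introduction

Studený, Hemmecke and Lindner (2010) proposed to describe a Bayesian network (BN) structure over a set $N$ of $n$ variables by its *characteristic imset*. This is a 0-1-vector indexed by the subsets of $N$ with at least two elements. Every score equivalent and decomposable quality criterion is an affine function of it.

The representative is highly redundant. Its $\binom n2+\binom n3$ entries for pairs and triples give the adjacencies and immoralities, and hence the structure. Hemmecke, Lindner and Studený (2010, Lemma 3.9) gave a recursion that computes the other entries from these. This suggests that the entries for large sets are useful only for making the criteria affine.

In this paper we ask *how many entries have to be inspected to identify a structure*. There are two versions of the question, and in both the large sets reduce the answer from cubic to quadratic.

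In the first version a structure is given, and we look for the fewest entries that distinguish it from all other structures. We prove that their number is exactly

$$\binom n2-\sum_{v\in N}\max\{|pa_{G^*}(v)|-1,\,0\},$$

where $G^*$ is the essential graph. The proof rests on a result of independent interest. Any two acyclic directed graphs are connected by a sequence of single-arrow changes along which every entry of the characteristic imset is monotone.

In the second version the structure is unknown, and each entry may be chosen after seeing the previous ones. We give a polynomial-time procedure that inspects at most $n^2-2$ entries. This is optimal within a factor $4/3+o(1)$ among all deterministic procedures, and within $2n$ entries among those that inspect all pairs. We also find the order of the worst-case number when the cardinality of the inspected sets is bounded.

Our monotone sequences extend the result of Chickering (1995) that equivalent graphs are connected by reversals within their equivalence class. Chickering (2002) obtained monotone sequences for independence statements when one model is included in the other. Here no relation between the two graphs is assumed. Linusson, Restadh and Solus (2023) and Restadh (2023) connect graphs by single-arrow changes along the edges of the characteristic imset polytope, without controlling the individual entries.

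The first version of our question asks for a smallest *teaching set* in the sense of Goldman and Kearns (1995). Its closest relative is the work of Zhang, Shiragur and Uhler (2024), who confirm a given structure by conditional independence tests. Like them, we use one query per non-adjacent pair and a reduction to single-arrow changes. Their queries are of a different kind, and the number required is exponential in the size of the largest undirected clique of $G^*$. To our knowledge, neither version has been studied for characteristic imsets.

The paper is organized as follows. Section 2 fixes the notation and quotes the facts we need. Section 3 constructs the monotone sequences, and Section 4 proves the formula above. Section 5 deals with unknown structures. Section 6 describes a case in which the entries can be read from data. Open questions are collected in Conclusions.

## 2 Basic concepts

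### 2.1 Graphical concepts

All graphs have the node set $N$, where $n=|N|\ge2$. Directed edges are called *arrows* and undirected edges *lines*. We write $pa_G(v)$ for the set of nodes $u$ with $u\to v$ in $G$. An ordering of $N$ is *consistent* with a directed graph if every arrow leads from an earlier node to a later one. Such an ordering exists iff the graph is acyclic.

An *immorality* is an induced subgraph $a\to w\leftarrow b$. Two acyclic directed graphs are *equivalent*, that is, they define the same BN structure, iff they have the same adjacencies and immoralities (Verma and Pearl, 1991). The structures without immoralities are the *decomposable models*. We identify them with chordal undirected graphs.

### 2.2 Essential graph

The *essential graph* $G^*$ of an acyclic directed graph $G$ has the adjacencies of $G$. It has the arrow $a\to b$ if all graphs equivalent to $G$ have it, and its other edges are lines. In particular, both arrows of an immorality belong to $G^*$. The *components* of $G^*$ are the connected components of the graph formed by its lines.

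We use the following facts from (Andersson, Madigan and Perlman, 1997).

- The components can be ordered into a chain so that every arrow leads from an earlier component to a later one.
- All nodes of a component $C$ have the same set of parents in $G^*$, denoted $pa_{G^*}(C)$.
- The components induce chordal graphs. Directing each of them acyclically and without immoralities gives a graph equivalent to $G$.

A chordal graph can be directed in this way by an ordering that begins with any prescribed node or line (Tarjan and Yannakakis, 1984). Hence we have:

**(E)** For every $a\in C$, some graph equivalent to $G$ has $pa(a)=pa_{G^*}(C)$. For every line $a - b$ in $C$, some graph equivalent to $G$ has $pa(b)=pa_{G^*}(C)\cup\{a\}$.

### 2.3 Characteristic imset

Let $\mathcal P_*(N)=\{A\subseteq N;\ |A|\ge2\}$, and let $G$ be an acyclic directed graph. Call $i\in A$ the *top* of $A$ in $G$ if $A\setminus\{i\}\subseteq pa_G(i)$. By acyclicity, a set has at most one top. The *characteristic imset* $c_G$ is the vector over $\mathcal P_*(N)$ with $c_G(A)=1$ if $A$ has a top and $c_G(A)=0$ otherwise.

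By (Studený, Hemmecke and Lindner, 2010), $c_G=c_H$ iff $G$ and $H$ are equivalent. For a chordal graph $H$, one has $c_H(A)=1$ iff $A$ is complete in $H$. Moreover, every score equivalent and decomposable criterion has the form

$$\mathcal Q(G,D)=\mathcal Q(G^\emptyset,D)+\langle r_D^{\mathcal Q},c_G\rangle, \tag{1}$$

where $D$ is the database, $G^\emptyset$ is the graph without edges and $r_D^{\mathcal Q}$ is the *revised data vector*.

Two consequences of the definition will be used repeatedly.

**(T)** In any ordering consistent with $G$, $c_G(A)=1$ iff the last node of $A$ is adjacent to all other nodes of $A$.

**(A)** If adding an arrow $u\to v$ to $G$ keeps it acyclic, then exactly the entries with
$$\{u,v\}\subseteq A\subseteq\{u,v\}\cup pa_G(v)$$
change, and they change from 0 to 1. Read backwards, this describes the removal of an arrow.

## 3 Monotone transformations

**Definition 1.** An *elementary change* of an acyclic directed graph is the addition, removal or reversal of one arrow such that the result is acyclic. A *neighbour* of $G$ is a graph that is not equivalent to $G$ and arises by an elementary change from some graph equivalent to $G$.

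These are the moves of greedy equivalence search with arrow turning (Hauser and Bühlmann, 2012). A single move may alter exponentially many entries. Nevertheless, one can always find a move that alters all of them in the desired direction.

**Theorem 1.** *Let $G$ and $H$ be acyclic directed graphs over $N$ whose induced subgraphs differ for exactly $d$ pairs of nodes. Then there is a sequence $G=G_0,G_1,\dots,G_d=H$ of acyclic directed graphs, each obtained from its predecessor by an elementary change, such that for every $A\in\mathcal P_*(N)$ the sequence $c_{G_0}(A),\dots,c_{G_d}(A)$ changes its value at most once.*

*Proof.* Assume $G\ne H$. We find an elementary change of $G$ that makes one more pair agree with $H$ and whose result $G'$ satisfies

$$c_{G'}(A)\neq c_G(A)\ \Longrightarrow\ c_{G'}(A)=c_H(A). \tag{2}$$

The theorem then follows by repeating the step, because by (2) an entry that agrees with $c_H$ never changes.

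Fix an ordering consistent with $G$. Let $W$ be its shortest initial segment on which $G$ and $H$ induce different subgraphs, and let $v$ be the last node of $W$. The two graphs coincide on $W\setminus\{v\}$. In $G$, all parents of the nodes of $W$ lie in $W\setminus\{v\}$.

Let $\prec$ be an ordering consistent with $H$. Put $P=pa_G(v)$ and

$$X=\{x\in W;\ v\prec x,\ \text{and } x\in P \text{ or } v\to x \text{ in } H\}.$$

*Case 1: $X\neq\emptyset$.* Let $x$ be the $\prec$-last node of $X$. The graph $G$ does not contain $v\to x$, the graph $H$ does not contain $x\to v$, and at least one of them joins $x$ and $v$. So they differ on this pair. Let $G'$ arise from $G$ by making the pair agree with $H$.

Every node of $P\setminus\{x\}$ either lies in $X$ or $\prec$-precedes $v$, so it $\prec$-precedes $x$. Order $W$ by $\prec$, move $v$ to the place immediately before $x$, and append $N\setminus W$ in the order fixed for $G$. This ordering is consistent with $G'$. Indeed, the arrows within $W\setminus\{v\}$ are arrows of $H$, the parents of $v$ in $G'$ form the set $P\setminus\{x\}$, and the only possible child of $v$ in $W$ is $x$. Thus $G'$ is acyclic.

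Suppose $c_{G'}(A)\ne c_G(A)$. Then $A$ contains $x$ and $v$, and one of these is the top of $A$ in $G$ or in $G'$. Hence
$$A\subseteq\{x,v\}\cup P\cup pa_G(x)\subseteq W.$$
Since $pa_G(x)\subseteq pa_H(x)$, the node $x$ is the last node of $A$ both in $\prec$ and in the ordering constructed for $G'$. It has the same parents within $W$ in $G'$ and in $H$. Therefore $c_{G'}(A)=c_H(A)$.

*Case 2: $X=\emptyset$.* Then all nodes of $P$ $\prec$-precede $v$, and $v$ has no child within $W$ in $H$. Consequently $P$ differs from $P'=pa_H(v)\cap W$.

If there is $x\in P\setminus P'$, remove $x\to v$. By (A), the changed entries become 0 and belong to sets with $\{x,v\}\subseteq A\subseteq P\cup\{v\}$. The $\prec$-last node of such a set is $v$, which is not adjacent to $x$ in $H$. So $c_H(A)=0$.

Otherwise $P\subset P'$, and we add $x\to v$ for some $x\in P'\setminus P$. The ordering fixed for $G$ remains consistent. The changed entries become 1 and belong to sets with $v\in A\subseteq P'\cup\{v\}$. So $c_H(A)=1$. □

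If $G$ and $H$ are equivalent, then no entry changes at all, and we recover the theorem of Chickering (1995). Reversals cannot be dispensed with: the imsets of $a\to w\leftarrow b$ and $a\to w\to b$ agree on all pairs, while every addition or removal changes the entry of a pair.

A first consequence concerns greedy search.

**Corollary 1.** *Let $\mathcal Q$ be score equivalent and decomposable. Suppose there is an acyclic directed graph $H$ such that $r^{\mathcal Q}_D(A)>0$ whenever $c_H(A)=1$, and $r^{\mathcal Q}_D(A)<0$ whenever $c_H(A)=0$. Then every acyclic directed graph $G$ not equivalent to $H$ has a neighbour with a strictly higher value of $\mathcal Q$.*

*Proof.* Take the first member of the sequence from Theorem 1 that is not equivalent to $G$. It is a neighbour of $G$. Every entry in which its imset differs from $c_G$ agrees with $c_H$, and so contributes $|r_D^{\mathcal Q}(A)|>0$ to the difference of the values in (1). □

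## 4 Determining classes

**Definition 2.** A class $\mathcal A\subseteq\mathcal P_*(N)$ *determines* an acyclic directed graph $G$ if every acyclic directed graph $H$ with $c_H(A)=c_G(A)$ for all $A\in\mathcal A$ is equivalent to $G$. The least cardinality of such a class is denoted by $\tau(G)$.

Theorem 1 makes this a local property.

**Lemma 1.** *A class $\mathcal A$ determines $G$ iff for every neighbour $H$ of $G$ there is $A\in\mathcal A$ with $c_H(A)\neq c_G(A)$.*

*Proof.* Necessity is clear. Suppose $H$ is not equivalent to $G$ and $c_H$ agrees with $c_G$ on $\mathcal A$. Along the sequence from Theorem 1, the entries indexed by $\mathcal A$ stay constant. The first member not equivalent to $G$ is thus a neighbour that agrees with $G$ on $\mathcal A$. □

**Theorem 2.** *Let $G$ be an acyclic directed graph over $N$. Suppose $G^*$ has $\mu$ non-adjacent pairs, $\lambda$ lines and $\eta$ nodes with at least one parent. Then*

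$$\tau(G)=\mu+\lambda+\eta=\binom n2-\sum_{v\in N}\max\{|pa_{G^*}(v)|-1,\,0\}. \tag{3}$$

*Proof.* The second equality holds because $G^*$ has $\binom n2-\mu-\lambda$ arrows. Fix an ordering $\prec$ consistent with $G$.

*Lower bound.* A determining class has to contain a set of each of the following types.

(a) For non-adjacent $u\prec v$, a set with $\{u,v\}\subseteq A\subseteq\{u,v\}\cup pa_G(v)$. By (A), only these entries change when $u\to v$ is added to $G$.

(b) For a line $a - b$ in a component $C$, a set with $\{a,b\}\subseteq A\subseteq\{a,b\}\cup pa_{G^*}(C)$. Only these entries change when $a\to b$ is removed from the graph provided by (E).

(c) For a node $v$ with parents in $G^*$, lying in a component $C$, a set with $v\in A\subseteq\{v\}\cup pa_{G^*}(C)$. No other entries change when an arrow into $v$ is removed from the graph provided by (E).

No set meets two of these $\mu+\lambda+\eta$ requirements. In (a) we have $c_G(A)=0$, the node $v$ is the last one in $A$, and $u$ is the only other node of $A$ not adjacent to it. So $A$ identifies the pair. In (b) and (c) we have $c_G(A)=1$, and $C$ is the last component of the chain that meets $A$. So $A$ identifies $A\cap C$, which is $\{a,b\}$ or $\{v\}$, respectively.

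*Upper bound.* Let $\mathcal A$ consist of

- the pairs $\{a,b\}$ that are lines of $G^*$;
- the sets $F_v=\{v\}\cup pa_{G^*}(v)$ with $pa_{G^*}(v)\ne\emptyset$;
- the sets $Z_{uv}=\{u,v\}\cup\{w\in pa_G(v);\ w\text{ is adjacent to }u\}$ for non-adjacent $u\prec v$.

The imset $c_G$ equals 1 on the sets of the first two kinds and 0 on those of the third kind. By Lemma 1, it suffices to show that every neighbour $H$ of $G$ has a different entry on $\mathcal A$. The graph $H$ retains all arrows of $G^*$, except possibly the one removed or reversed.

*Removal.* If the removed edge is a line of $G^*$, the entry of this pair becomes 0. Otherwise it is an arrow $p\to v$ of $G^*$. Then neither $p$ nor $v$ is the top of $F_v$ in $H$, since they are not adjacent. No other node of $F_v$ is the top, since it is a parent of $v$. Hence $c_H(F_v)=0$.

*Addition.* Let the new edge join $u\prec v$. Let $y$ be the last node of $Z_{uv}$ in an ordering consistent with $H$. Then $y\notin pa_{G^*}(v)$.

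If $y\in\{u,v\}$, it is adjacent in $H$ to all other nodes of $Z_{uv}$. Otherwise $y\to v$ is an arrow of $G$ that is not in $G^*$, so it belongs to no immorality. Then $y$ is adjacent to all other parents of $v$ in $G$, and also to $u$ and $v$. In both cases $c_H(Z_{uv})=1$ by (T).

*Reversal.* The adjacencies are unchanged, so an immorality is lost or gained. Suppose first that an immorality $p\to v\leftarrow q$ is lost, say by reversing $p\to v$. Then $p,q\in F_v$. In $H$, the top of $F_v$ cannot be $v$, which has the child $p$. It cannot be $p$, which is not adjacent to $q$. It cannot be any other node, since that is a parent of $v$. Hence $c_H(F_v)=0$.

Now suppose that no immorality is lost and $u\to t\leftarrow v$ is gained, where $u\prec v$. Then $t\in pa_G(v)$, for otherwise $u\prec v\prec t$ and the immorality would be present in $G$. Thus $t\in Z_{uv}$.

Let $y$ be the last node of $Z_{uv}$ in an ordering consistent with $H$. As $t$ comes after $u$ and $v$ in this ordering, $y\notin\{u,v\}$. So $y\to v$ in $G$ and $v\to y$ in $H$. Since no immorality is lost, $y$ is adjacent to all other parents of $v$ in $G$. It is also adjacent to $u$ and $v$, and (T) gives $c_H(Z_{uv})=1$. □

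**Corollary 2.** *For every acyclic directed graph $G$ over $N$:*

(i) *$\tau(G)\le\binom n2$, with equality iff $G$ defines a decomposable model.*

(ii) *$\tau(G)$ is the least number of non-zero coordinates of a vector $r$ such that $c_G$ is the only characteristic imset maximizing $\langle r,\cdot\rangle$. The minimum is attained with coordinates in $\{-1,0,1\}$.*

*Proof.* An immorality gives a node with two parents in $G^*$, and without immoralities $G^*$ has no arrows. So (i) follows from (3). In (ii), the support of any such $r$ determines $G$. Conversely, given a determining class, put $r(A)=2c_G(A)-1$ on it and $r(A)=0$ elsewhere. □

Thus any single structure can be excluded from an integer program over characteristic imsets by one inequality with at most $\binom n2$ terms.

Dense structures may need far fewer entries. For even $n$, split $N$ into consecutive layers of two nodes, and let the parents of each node be all nodes of the earlier layers. Every arrow then belongs to an immorality, and (3) gives $\tau(G)=3n/2-2$.

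## 5 Reconstruction of an unknown structure

In this section $G$ is unknown. A *procedure* is deterministic, inspects entries of $c_G$ one at a time, and has to output a graph equivalent to $G$. The essential graph can then be computed by the orientation rules of Meek (1995). The cost of a procedure is the number of inspected entries.

### 5.1 A quadratic procedure

We follow the idea of Dor and Tarsi (1992) and repeatedly remove a node that can be made terminal. The new point is that this can be tested without knowing the immoralities.

Assume that the adjacencies are known, and let $v\in W\subseteq N$. Split the nodes of $W$ adjacent to $v$ into two sets. The set $U(v)$ consists of those adjacent to all the others, and $R(v)$ is the rest. Thus the nodes of $U(v)$ are pairwise adjacent, and every node of $R(v)$ is non-adjacent to some other node of $R(v)$.

For $z\in W\setminus\{v\}$ not adjacent to $v$, let $Y(v,z)$ be the set of nodes in $U(v)$ adjacent to $z$. We call $v$ *removable* from $W$ if

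- **(R1)** any two non-adjacent nodes of $W$ that are adjacent to $v$ are parents of $v$ in $G$, that is, $R(v)\subseteq pa_G(v)$;
- **(R2)** $G$ has no immorality $v\to w\leftarrow z$ with $w,z\in W$.

**Lemma 2.** (i) *If $R(v)\ne\emptyset$, then (R1) holds iff $c_G(\{v\}\cup R(v))=1$.*

(ii) *Assume (R1), and let $z\in W\setminus\{v\}$ be non-adjacent to $v$. Then $v$ and $z$ have a common child in $W$ iff $c_G(\{v,z\}\cup Y(v,z))=1$.*

*Proof.* In (i), no node of $R(v)$ is adjacent to all other nodes of the set, so only $v$ can be its top.

In (ii), a top of the set can be neither $v$ nor $z$, so it is a common child. Conversely, by (R1), a common child in $W$ lies in $Y(v,z)$. In an ordering consistent with $G$, the last node of the set then lies in $Y(v,z)$. It is adjacent to all the others, and (T) applies. □

The procedure first inspects all pairs and puts $W=N$. It may *mark* nodes and pairs, and it may *block* nodes. Initially nothing is marked or blocked. While $W\neq\emptyset$, it examines an unblocked node $v\in W$ as follows.

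1. If $v$ is unmarked and $R(v)\ne\emptyset$, inspect $\{v\}\cup R(v)$. If the entry is 0, block $v$ and end the examination. Otherwise mark $v$.
2. For each $z\in W\setminus\{v\}$ non-adjacent to $v$ with $\{v,z\}$ unmarked, inspect $\{v,z\}\cup Y(v,z)$. If the entry is 1, block $v$ and end the examination. Otherwise mark $\{v,z\}$.
3. Direct all edges between $v$ and $W\setminus\{v\}$ towards $v$. Remove $v$ from $W$, and unblock all nodes adjacent to $v$.

**Theorem 3.** *For every acyclic directed graph $G$ over $N$, the procedure outputs a graph equivalent to $G$. It runs in time polynomial in $n$ and inspects at most $n^2-2$ entries.*

*Proof.* By Lemma 2, a node satisfies (R1) when it is marked, and a pair has no common child in $W$ when it is marked. Both properties persist as $W$ shrinks. Hence Step 3 is applied only to removable nodes.

At the moment a node is blocked, it has a child in $W$. This child stays in $W$ for as long as the node remains blocked. The subgraph of $G$ induced by $W$ has a node without children, so an unblocked node is always available. Each examination blocks or removes a node. Therefore the procedure ends after at most $n^2$ examinations, each of polynomial length.

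The output is acyclic and has the adjacencies of $G$. Consider an induced path on three nodes, and the first of its nodes to be removed. If this is the middle node, the path is an immorality in the output and, by (R1), in $G$. If it is an end node, the path is an immorality neither in the output nor, by (R2), in $G$. So the two graphs are equivalent.

Let $G$ have $m$ edges. After the $\binom n2$ pairs, every inspection has one of three outcomes.

- *A node $v$ is blocked.* It is later unblocked by the removal of an adjacent node $w$, and we charge the inspection to the edge $\{v,w\}$. No edge is charged twice, so there are at most $m$ such inspections.
- *A non-adjacent pair is marked.* This happens at most $\binom n2-m$ times.
- *A node is marked.* Such a node has at least two parents in $G$, so this happens at most $n-2$ times.

The total is at most $2\binom n2+n-2=n^2-2$. □

### 5.2 Lower bounds

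The sets inspected by a correct procedure on the input $c_G$ must determine $G$. We apply this to chordal graphs.

**Lemma 3.** *Let $N$ be the disjoint union of $K$ and $I$. Let $H$ be the chordal graph in which two nodes are adjacent unless both lie in $I$. For distinct $a,b\in I$ and any $w\in K$, every class determining $H$ contains a set $A$ with $\{a,b,w\}\subseteq A\subseteq\{a,b\}\cup K$.*

*Proof.* Direct $H$ according to the ordering $K\setminus\{w\},\,a,\,b,\,w,\,I\setminus\{a,b\}$. All parent sets are complete in $H$, except that of $w$, in which $\{a,b\}$ is the only non-adjacent pair. The resulting imset therefore differs from $c_H$ exactly on the stated sets. □

**Theorem 4.** *In the worst case over acyclic directed graphs over $N$:*

(i) *A procedure that chooses all its sets in advance inspects at least $\binom n2+\binom n3$ entries.*

(ii) *A procedure that always inspects all pairs inspects at least $(n-1)^2$ entries.*

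(iii) *Every procedure inspects at least $\binom n2+\lfloor (n-1)^2/4\rfloor$ entries.*

*Proof.* (i) The imsets of $G^\emptyset$ and of the graph with the single arrow $a\to b$ differ only at $\{a,b\}$. The imsets of $a\to w\leftarrow b$ and $a\to w\to b$, with all other nodes isolated, differ only at $\{a,b,w\}$. So every pair and every triple is needed.

(ii) Lemma 3 with $|K|=1$ forces $\binom{n-1}2$ triples, and $\binom n2+\binom{n-1}2=(n-1)^2$.

(iii) Split $N$ into $K\ne\emptyset$ and $I$. We may assume that no set is inspected twice, and we answer the procedure as follows.

- Subsets of $K$ get the value 1.
- A pair $\{u,w\}$ with $u\in I$, $w\in K$ gets the value 1 iff all other pairs $\{u,w'\}$, $w'\in K$, have already been inspected.
- All remaining sets get the value 0.

When the procedure stops, define $w(u)\in K$ for each $u\in I$. It is the node for which $\{u,w(u)\}$ got the value 1, if there is one. Otherwise it is any node for which this pair was not inspected. Let $H$ be the chordal graph in which $K$ is complete and each $u\in I$ is adjacent only to $w(u)$. All answers agree with $c_H$, so the inspected sets determine $H$.

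By requirement (b) in the proof of Theorem 2, every line of $H$ was inspected as a pair. This covers all pairs within $K$. It also covers each pair $\{u,w(u)\}$, and hence all pairs between $I$ and $K$. By requirement (a), for an ordering that starts with $K$, each pair $\{u,u'\}\subseteq I$ equals $A\cap I$ for some inspected set $A$. So far we have $\binom n2$ distinct sets.

Finally, let $u\in I$ and $w\in K\setminus\{w(u)\}$. Direct $H$ according to the ordering that starts with $w,u,w(u)$, continues with the rest of $K$ and ends with the rest of $I$. The only parent set that is not complete is $pa(w(u))=\{u,w\}$. So the imset differs from $c_H$ only at $\{u,w,w(u)\}$, and this triple was inspected as well.

This gives $|I|\cdot(|K|-1)$ further sets. For $|K|=\lfloor(n+1)/2\rfloor$, their number is $\lfloor(n-1)^2/4\rfloor$. □

### 5.3 Sets of bounded cardinality

**Theorem 5.** *Let $3\le k\le n$, and allow only sets of cardinality at most $k$ to be inspected. Some procedure then needs at most $5n^3/k$ entries for every graph. On the other hand, there is a decomposable model for which every determining class of such sets has at least*

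$$\binom{\lfloor 2n/3\rfloor}{2}\cdot\frac{\lceil n/3\rceil}{k-2}$$

*members. Thus the worst-case number of entries is of order $n^3/k$, uniformly in $k$.*

*Proof.* For the lower bound, apply Lemma 3 with $|K|=\lceil n/3\rceil$. For each pair $\{a,b\}\subseteq I$, the sets $A$ of the class with $A\cap I=\{a,b\}$ have to cover $K$. Each of them contains at most $k-2$ nodes of $K$.

For the upper bound, we simulate the procedure of Section 5.1. In Step 1, cover $R(v)$ by at most $n$ non-adjacent pairs. Split these into groups of at most $\lfloor(k-1)/2\rfloor$ pairs, and inspect $\{v\}\cup B$ for the union $B$ of each group. As in Lemma 2(i), the entry is 1 iff $B\subseteq pa_G(v)$. So (R1) holds iff all these entries are 1.

In Step 2, split $Y(v,z)$ into blocks $B$ of at most $k-2$ nodes and inspect each $\{v,z\}\cup B$. As in Lemma 2(ii), the entry is 1 iff $B$ contains a common child of $v$ and $z$.

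Both $\lfloor(k-1)/2\rfloor$ and $k-2$ are at least $k/4$. Hence every original inspection is replaced by at most $4n/k+1\le5n/k$ new ones. □

## 6 Weakly dependent binary variables

The bounds above count exact inspections of $c_G$. We now describe a special case in which an inspection is a simple statistical test and the assumption of Corollary 1 holds. The underlying local picture of discrete BN models near independence is due to Evans (2020).

Let all variables take values in $\{-1,1\}$, and write $x^A=\prod_{i\in A}x_i$. Fix an acyclic directed graph $H$. Fix also numbers $\theta_A$, $\emptyset\ne A\subseteq N$, that are non-zero exactly when $|A|\ge2$ and $c_H(A)=1$. For small $\varepsilon>0$, the formula

$$P_\varepsilon(x)=\prod_{i\in N}\frac12\Big(1+\varepsilon\sum_{A\text{ with top }i\text{ in }H}\theta_A\,x^A\Big)$$

defines a distribution that factorizes according to $H$. Let $m_A$ denote the mean of $x^A$ in the database.

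**Corollary 3.** *Fix $N$, $H$, $\theta$ as above and $1/3\le\gamma<1/2$. Let $D$ consist of $\ell$ independent observations from $P_\varepsilon$, where $\varepsilon=\ell^{-\gamma}$. With probability tending to 1 as $\ell\to\infty$:*

(i) *For all $A\in\mathcal P_*(N)$, $c_H(A)=1$ iff $\ell\,m_A^2>\ln\ell$. Hence at most $n^2-2$ such tests recover the structure.*

(ii) *Every graph not equivalent to $H$ has a neighbour with a strictly higher value of the Bayesian information criterion (BIC).*

*Proof.* The expectation of $x^A$ is $\varepsilon\theta_A+O(\varepsilon^2)$, so $m_A=\varepsilon\theta_A+O_P(\ell^{-1/2})$. Thus $\ell m_A^2$ is bounded in probability if $c_H(A)=0$, and is of order $\ell^{1-2\gamma}$ otherwise. Together with Theorem 3, this gives (i).

The empirical marginal on $A$ is $2^{-|A|}(1+f)$, where $f=\sum_{\emptyset\ne B\subseteq A}m_Bx^B$. Using $(1+f)\ln(1+f)=f+f^2/2+O(|f|^3)$, we find that its multiinformation is

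$$\frac12\sum_{B\subseteq A,\ |B|\ge2}m_B^2+O_P(\varepsilon^3).$$

The revised data vector of the maximized log-likelihood is $\ell$ times the Möbius inverse of the multiinformation (Studený, Hemmecke and Lindner, 2010, Section 2.4 and Definition 2). The model given by a graph $G$ has dimension $\sum_i2^{|pa_G(i)|}=n+\sum_Ac_G(A)$. Since $\ell\varepsilon^3\le1$, we get

$$r_D^{\mathsf{BIC}}(A)=\tfrac12\big(\ell m_A^2-\ln\ell\big)+O_P(1).$$

With probability tending to 1, these numbers have the signs required in Corollary 1. This gives (ii). □

## Conclusions

The entries of the characteristic imset for large sets can be computed from those for pairs and triples, yet they reduce the worst-case cost of identifying a structure from cubic to quadratic. For a given structure, the least number of entries can be read off the essential graph.

Some questions remain open. We have not determined the leading constant for the reconstruction of an unknown structure: Theorems 3 and 4 place the optimal worst-case number between $(3/4-o(1))n^2$ and $n^2$. By Theorem 4(ii), a constant below 1 would require a procedure that infers many adjacencies or non-adjacencies without inspecting the corresponding pairs. It would also be interesting to find an analogue of formula (3) for sets of bounded cardinality.
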